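\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\on}{on}
\DeclareMathOperator{\off}{off}

\title{On the Number of Control Nodes of Monotone Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
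\maketitle

\begin{abstract}
A Boolean network (BN) is monotone if all of its interactions are activating. We determine, up to constant factors in the exponent, the smallest fraction of control nodes that can render a $k$-regular monotone BN controllable. It is $2^{-\Theta(\log^2 k)}$. More generally, for $k\ge2$ and BNs with at most $s$ different update rules, it is $k^{-\Theta(\min(s,\log k))}$. Firstly, we prove the lower bound for every monotone BN whose in-degrees and out-degrees are at most $k$ and in which no node merely copies an input. The bound holds however long the control takes. It extends to BNs in which every node is either a pure activator or a pure inhibitor. Secondly, we obtain the upper bound from a code on a tree that has a monotone local decoder. This gives $k$-regular monotone BNs with $2^{\Omega(\log^2k)}$ nodes that are controllable with $O(k^2\log k)$ control nodes.

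\medskip
\noindent\textbf{Keywords:} Boolean Networks, Controllability, Minimum Control Node Set, Monotone Boolean Functions, Correlation Inequalities
\end{abstract}

\section{Introduction}\label{sec:intro}

Boolean networks (BNs) go back to Kauffman's model of gene regulation \cite{Kauffman}, and they are now a standard qualitative description of processes such as the cell cycle \cite{Li}. An intervention in such a system can usually act on only a few of its components. The control theory of BNs \cite{Akutsu,ChengQi} studies what can be achieved under this restriction.

A basic question in this theory is how many nodes must be controlled so that every state can be driven to every other state. When only attractors are allowed as targets, small sets of nodes often suffice \cite{Kim,Hou,Borriello}. For arbitrary targets, the answer depends strongly on the update rules. Weiss, Margaliot and Even \cite{Weiss} characterized the controllable conjunctive BNs. Sun, Ching and Akutsu \cite{Sun} studied $n$-node BNs that are $k$-regular, meaning that all in-degrees and out-degrees equal $k$. They showed that the AND rule requires $\frac{k-1}{2k-1}n$ control nodes, and they found nested canalyzing BNs for which $n/k$ are enough. Fok, Sun, Akutsu and Ching \cite{FSAC} turned to threshold rules. Their majority-type constructions use a constant fraction of the nodes. In contrast, they found a threshold rule with both positive and negative coefficients for which $k$ control nodes suffice for arbitrarily large $n$ \cite[Theorem 3.31]{FSAC}. Fok, Wong and Ching \cite{FWC} then proved that every $k$-regular majority BN with odd $k\ge3$ needs $\Omega(n/k^3)$ control nodes.

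These results raise the question of how much of this contrast is due to the signs of the interactions alone. BNs without negative interactions are called \emph{monotone}. They include the conjunctive BNs, the majority-type BNs and all threshold BNs with non-negative coefficients, and they are discrete counterparts of the monotone systems studied in biology \cite{Sontag}. The argument of \cite{FWC} uses the correlation between two nodes with a common input. For general monotone rules this correlation can be exponentially small in $k$, so that argument yields only an exponentially small fraction. The constructions mentioned above, when they are monotone, control a fraction of at least $1/k$. To our knowledge, it was not known where the truth lies between these two extremes.

We show that it is neither polynomial nor exponential. Let $\rho(k,s)$ be the infimum of the fraction of control nodes over all controllable $k$-regular monotone BNs with at most $s$ different update rules. Let $\rho(k)$ be the same infimum with no restriction on $s$. Our main result (Theorem \ref{thm:main}) is that, for $k\ge2$ and $s\ge1$,
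\begin{equation}\label{eq:main}
\rho(k,s)=k^{-\Theta(\min(s,\,\log k))}
\qquad\text{and}\qquad
\rho(k)=2^{-\Theta(\log^2k)},
\end{equation}
with absolute implied constants. All logarithms are to base $2$. The work has two parts.

The first part is a general lower bound (Theorem \ref{thm:lower}). If there are few control nodes, then almost every node copies one of its inputs, except on a rare set of states. We show that a node whose exceptions have probability $p>0$ can be tolerated only if a nearby node has exceptions of probability about $\sqrt p$ or more (Proposition \ref{prop:square}). Since $p\ge2^{-k}$, a square root can be taken at most $\log k$ times, and each time a new rule is needed. In particular, every single monotone rule with $k\ge 2$ relevant inputs requires a fraction of control nodes that is at least inverse polynomial in $k$. The same lower bound holds in the presence of inhibition, provided that no node both activates and inhibits (Corollary \ref{cor:dale}).

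The second part is a best-case upper bound (Theorem \ref{thm:upper}), which shows that these square roots really occur. We arrange the nodes in a tree, in which every level repairs the exceptions of the level below it. Each level uses at most six rules and can save a factor $k^{\Omega(1)}$.

The results are summarized in Table \ref{tab:summary}. We have not optimized the constants. For the majority rule itself, the exponent in \cite{FWC} is better than the one in our general bound.

\begin{table}[ht]
\centering
\caption{Summary of the results. Here $k\ge2$, $s$ bounds the number of rules, $h=\min(s,\log k)$, and $U$ is the control-node set.}\label{tab:summary}
\smallskip
\small
\begin{tabular}{|l|p{9.3cm}|p{2.3cm}|}
\hline
Result & Statement & Nature\\ \hline
Theorem \ref{thm:lower} & A controllable monotone BN with all degrees at most $k$, and with $n'$ nodes that are not copy nodes, has $|U|\ge n'k^{-(6h+50)}$. & General lower bound\\ \hline
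Corollary \ref{cor:dale} & The same holds if every node is a pure activator or a pure inhibitor. & General lower bound\\ \hline
Theorem \ref{thm:upper} & If $b\ge2$, $H\ge3$ and $k\ge18\cdot2^Hb^2$, then some controllable $k$-regular monotone BN with at most $6H$ rules has $|U|/n\le(Hb+2)b^{-H}$. & Best-case upper bound\\ \hline
Theorem \ref{thm:main} & $k^{-(6h+50)}\le\rho(k,s)\le k^{-h/40}$. & Both bounds\\ \hline
\end{tabular}
\end{table}

Section \ref{sec:prelim} contains the definitions and standard tools. The lower bound is proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. They are combined in Section \ref{sec:main}. Section \ref{sec:conclusion} concludes with open problems.

\section{Preliminaries}\label{sec:prelim}

A BN on the node set $V=\{1,\dots,n\}$ is given by Boolean functions $f_1,\dots,f_n:\{0,1\}^n\to\{0,1\}$, called its \emph{rules}. For $T\subseteq V$, we write $F_T=(f_i)_{i\in T}$. We use the control model of \cite{Sun,FSAC}. Given a control-node set $U\subseteq V$, the BN evolves by
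\[
x_i(t+1)=f_i(\x(t))\quad(i\notin U),\qquad
x_i(t+1)=u_i(t)\oplus f_i(\x(t))\quad(i\in U),
\]
where the signals $u_i(t)\in\{0,1\}$ can be chosen freely. Thus the control nodes can be given arbitrary values at all times $t\ge1$.

\begin{definition}
A BN with control-node set $U$ is \emph{controllable} if for all states $\mathbf a,\mathbf b\in\{0,1\}^n$, some finite sequence of control signals drives it from $\mathbf a$ to $\mathbf b$.
\end{definition}

A node $j$ is a \emph{relevant input} of $i$ if changing $x_j$ alone can change $f_i(\x)$. In this case we also say that $i$ \emph{reads} $j$. The set of relevant inputs of $i$ is denoted by $\In(i)$. The \emph{dependency graph} has an edge from $j$ to $i$ whenever $j\in\In(i)$, and all degrees refer to this graph. A \emph{copy node} is a node with exactly one relevant input. When we count the rules of a BN, we identify two functions that differ only by a renaming of their relevant inputs.

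\begin{definition}
Order $\{0,1\}^n$ coordinatewise. A function $f$ is \emph{monotone} if $\x\le\x'$ implies $f(\x)\le f(\x')$. A BN is \emph{monotone} if all of its rules are. An \emph{up-set} is a set with a monotone indicator function, and a \emph{down-set} is the complement of an up-set.
\end{definition}

All probabilities refer to a uniformly random $\x\in\{0,1\}^n$. The \emph{influence} $\Inf_j(f)$ is the probability that changing $x_j$ changes $f(\x)$. For monotone $f$ it equals $\Ex[f\mid x_j=1]-\Ex[f\mid x_j=0]$. We use two standard inequalities for $\{0,1\}$-valued functions.

\begin{itemize}
\item \emph{Harris's inequality} \cite{Harris}: if $f$ and $g$ are monotone, then $\Cov(f,g)\ge0$. Equivalently, $\Pr(E\cap D)\le\Pr(E)\Pr(D)$ for every up-set $E$ and every down-set $D$.
\item \emph{Poincar\'e's inequality} \cite[Chapter 2]{ODonnell}: $\Var(f)\le\frac14\sum_j\Inf_j(f)$.
\end{itemize}

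The next lemma relates controllability to a single update step. Its first part is \cite[Theorem 4.3]{FWC}. Its second part is a variant of \cite[Theorem 4.2]{FWC}, and it rests on the classical fact that an acyclic network forgets its initial state \cite{Robert}.

\begin{lemma}\label{lem:onto}
Let $W=V\setminus U$.
\begin{enumerate}
\item If the BN is controllable, then $F_W:\{0,1\}^n\to\{0,1\}^W$ is surjective.
\item If $F_W$ is surjective and the dependency graph has no directed cycle or self-loop within $W$, then the BN is controllable.
\end{enumerate}
\end{lemma}

\begin{proof}
Every state can be reached from a different state, which takes at least one step. This proves the first part.

For the second part, fix a target $\mathbf b$. By surjectivity, there are states $\z(n+1)=\mathbf b,\z(n),\dots,\z(1)$ such that $F_W(\z(t))$ is the restriction of $\z(t+1)$ to $W$. Starting from any state, give the control nodes their values in $\z(t)$ at each time $t=1,\dots,n+1$. List $W$ in a topological order. By induction on $r$, the $r$-th node of $W$ has its value in $\z(t)$ at all times $t$ with $r+1\le t\le n+1$. Hence $\x(n+1)=\mathbf b$.
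\end{proof}

\section{General Lower Bound for Monotone Boolean Networks}\label{sec:lower}

In this section, we fix an integer $k\ge2$ and a monotone BN whose in-degrees and out-degrees are at most $k$. We put $m=|U|$ and $W=V\setminus U$, and we assume only that $F_W$ is surjective. In particular, no node of $W$ has a constant rule.

Call two nodes of $W$ \emph{adjacent} if they have a common relevant input. Distances in this section are measured in the resulting undirected graph on $W$. Let $N_r(i)$ be the set of nodes of $W$ at distance at most $r$ from $i$. Since $|N_1(i)|\le k^2$, we have
\begin{equation}\label{eq:ball}
|N_r(i)|\le k^{2r}.
\end{equation}

\subsection{Deficient Sets}

\begin{definition}
Let $0<\gamma<1$. A non-empty set $T\subseteq W$ is \emph{$\gamma$-deficient} if there is a non-empty set $\mathcal Y\subseteq\{0,1\}^T$ such that
\[
\Pr\bigl(F_T(\x)\in\mathcal Y\bigr)\le(1-\gamma)\,|\mathcal Y|\,2^{-|T|}.
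\]
\end{definition}

The following counting argument was used for pairs of majority nodes in \cite[Theorem 5.7]{FWC}.

\begin{lemma}\label{lem:count}
The number of nodes $i\in W$ such that $N_r(i)$ contains a $\gamma$-deficient set is at most $k^{4r+2}m/\gamma$.
\end{lemma}

\begin{proof}
Let $J$ be the set of these nodes. By (\ref{eq:ball}), a greedy choice gives $q\ge|J|/k^{4r+2}$ nodes of $J$ whose pairwise distances exceed $2r+1$. Let $T_1,\dots,T_q$ be their deficient sets, with corresponding sets $\mathcal Y_1,\dots,\mathcal Y_q$. The sets $T_a$ are disjoint, and no two of them have a common input.

Put $\mu=\prod_a|\mathcal Y_a|2^{-|T_a|}>0$. By independence, at most $(1-\gamma)^q\mu2^n$ states satisfy $F_{T_a}(\x)\in\mathcal Y_a$ for all $a$. Exactly $\mu2^{n-m}$ vectors of $\{0,1\}^W$ satisfy the corresponding conditions, and each of them has a preimage. Hence $2^{-m}\le(1-\gamma)^q\le2^{-\gamma q}$, which gives $q\le m/\gamma$.
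\end{proof}

\subsection{Nodes That Almost Copy One Input}

Put $\xi=k^{-17}$. We call $j$ a \emph{heavy input} of $i\in W$ if $\Inf_j(f_i)\ge\xi$.

\begin{definition}
A node $i\in W$ is \emph{bad} if $|\Ex f_i-\frac12|>\xi^2/4$, or if one of its heavy inputs is also a heavy input of another node of $W$. It is \emph{tame} if it is not bad and has exactly one heavy input. This input is called its \emph{key} and is denoted by $\kappa(i)$.
\end{definition}

Different tame nodes have different keys.

\begin{lemma}\label{lem:tame}
At most $5k^{40}m$ nodes of $V$ are not tame, and at most $5k^{40}m$ nodes of $V$ are not keys.
\end{lemma}

\begin{proof}
We first show that $N_1(i)$ contains a $(\xi^2/2)$-deficient set whenever $i$ is bad. If $|\Ex f_i-\frac12|>\xi^2/4$, take $T=\{i\}$ and let $\mathcal Y$ consist of the less likely value of $f_i$. Otherwise, $i$ has a heavy input $j$ in common with another node $l\in W$. Harris's inequality, applied conditionally on $x_j$, gives
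\[
\Cov(f_i,f_l)\ge\Cov\bigl(\Ex[f_i\mid x_j],\Ex[f_l\mid x_j]\bigr)
=\tfrac14\Inf_j(f_i)\Inf_j(f_l)\ge\tfrac14\xi^2.
\]
Therefore
\[
\Pr(f_i\ne f_l)=\tfrac12-2\bigl(\Ex f_i-\tfrac12\bigr)\bigl(\Ex f_l-\tfrac12\bigr)-2\Cov(f_i,f_l)
\le\tfrac12-\tfrac14\xi^2,
\]
and we can take $T=\{i,l\}$ and $\mathcal Y=\{01,10\}$. By Lemma \ref{lem:count}, the number $n_0$ of bad nodes is at most $2k^{40}m$.

If $i\in W$ is not bad, then $\Var(f_i)\ge\frac18$. By Poincar\'e's inequality, some input has influence at least $\frac1{2k}\ge\xi$. Let $n_1$ be the number of tame nodes, and let $n_2$ be the number of nodes of $W$ that are neither bad nor tame. Each of the latter has at least two heavy inputs. Nodes that are not bad have disjoint sets of heavy inputs, so
\[
n_1+2n_2\le n=m+n_0+n_1+n_2.
\]
Thus $n_2\le m+n_0$, and $n-n_1\le2(m+n_0)\le5k^{40}m$. There are exactly $n_1$ keys, so both claims follow.
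\end{proof}

For a tame node $i$, let $\x^{(0)}$ and $\x^{(1)}$ be obtained from $\x$ by setting $x_{\kappa(i)}$ to $0$ and to $1$, respectively. Define
\[
D_i=\{\x:f_i(\x^{(1)})=0\},\qquad
E_i=\{\x:f_i(\x^{(0)})=1\},\qquad
p_i=\Pr(D_i)+\Pr(E_i).
\]
Then $D_i$ is a down-set and $E_i$ is an up-set. Both depend only on the coordinates in $\In(i)\setminus\{\kappa(i)\}$, and
\begin{equation}\label{eq:caps}
\x\notin D_i\ \Rightarrow\ f_i(\x)\ge x_{\kappa(i)},\qquad
\x\notin E_i\ \Rightarrow\ f_i(\x)\le x_{\kappa(i)}.
\end{equation}

\begin{lemma}\label{lem:p}
If $i$ is tame, then $p_i=1-\max_j\Inf_j(f_i)$ and $p_i\le k^{-15}$. If, in addition, $i$ is not a copy node, then $p_i\ge2^{-k}$.
\end{lemma}

\begin{proof}
For $c\in\{0,1\}$, let $a_c=\Ex[f_i\mid x_{\kappa(i)}=c]$. Then $p_i=a_0+(1-a_1)=1-\Inf_{\kappa(i)}(f_i)$, and the key has the largest influence. Apply Poincar\'e's inequality for each value of the key and add the results. This gives
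\[
a_0(1-a_0)+a_1(1-a_1)\le\tfrac12\sum_{j\ne\kappa(i)}\Inf_j(f_i)\le\tfrac12k\xi.
\]
Since $a_0\le\Ex f_i\le a_1$ and $i$ is not bad, both $1-a_0$ and $a_1$ are at least $\frac14$. Hence $p_i\le2k\xi\le k^{-15}$. Finally, $p_i$ is an integer multiple of $2^{-k}$, and by (\ref{eq:caps}) it vanishes only if $f_i(\x)=x_{\kappa(i)}$ for all $\x$.
\end{proof}

\subsection{The Square-Root Inequality and the Lower Bound}

\begin{definition}\label{def:interior}
A node $i\in W$ is \emph{interior} if
\begin{enumerate}
\item every node of $N_3(i)$ is tame,
\item every relevant input of a node of $N_2(i)$ is a key, and
\item $N_3(i)$ is not $\frac12$-deficient.
\end{enumerate}
\end{definition}

By Lemma \ref{lem:tame} and (\ref{eq:ball}), the first condition fails for at most $5k^{46}m$ nodes, and the second fails for at most $5k^{45}m$ nodes. By Lemma \ref{lem:count}, the third fails for at most $2k^{14}m$ nodes. Hence
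\begin{equation}\label{eq:noninterior}
|\{i\in W: i\text{ is not interior}\}|\le12k^{46}m.
\end{equation}

The next proposition is the main step. We construct a set of local targets that can be produced only by states lying both in a rare up-set and in a rare down-set. Harris's inequality shows that there are very few such states.

\begin{proposition}\label{prop:square}
If $i$ is interior, then $p_i\le k^{14}p_*^2$, where $p_*=\max_{l\in N_3(i)}p_l$.
\end{proposition}

\begin{proof}
We may assume that $p_i>0$. Replacing every rule $f(\x)$ by $1-f(\mathbf 1-\x)$ preserves all hypotheses and exchanges $\Pr(D_l)$ and $\Pr(E_l)$. So we may also assume that $\Pr(D_i)\ge p_i/2$.

Write $N_r=N_r(i)$ and $T=N_3$. For a state $\x$, let $\bar\x=(x_{\kappa(l)})_{l\in T}\in\{0,1\}^T$. If a node reads the key of $l$, then it equals $l$ or is adjacent to $l$. By the second condition of Definition \ref{def:interior}, nodes of $N_2$ therefore read only keys of nodes of $T$, and nodes of $N_1$ read only keys of nodes of $N_2$. For $l\in N_2$, we can thus regard $f_l$ as a function on $\{0,1\}^T$ and $D_l$ as a subset of $\{0,1\}^T$. For $l\in N_1$, they depend only on the coordinates in $N_2$.

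\medskip
\noindent\emph{Step 1: the targets.} Define $\Psi:\{0,1\}^T\to\{0,1\}^T$ by
\[
\Psi(\z)_l=\begin{cases}z_l\wedge f_l(\z)&\text{if }l\in N_1,\\ z_l&\text{otherwise,}\end{cases}
\]
and put
\[
\mathcal V=\{\z:\z\notin D_l\text{ for all }l\in N_2\setminus N_1\},\qquad
\mathcal A=\{\z\in\mathcal V:z_i=1\},\qquad
\mathcal Y=\mathcal A\setminus\operatorname{Im}\Psi.
\]
The sets $\mathcal V$ and $\mathcal A$ are up-sets, and $\Psi(\z)\le\z$. If $\Psi(\z)\in\mathcal A$, it follows that $\z\in\mathcal A$ and $f_i(\z)=1$, so $\z\in\mathcal A\setminus D_i$. Hence $|\mathcal A\cap\operatorname{Im}\Psi|\le|\mathcal A\setminus D_i|$, which gives $|\mathcal Y|\ge|\mathcal A\cap D_i|$.

Nodes outside $N_1$ have no input in common with $i$. So the three events $\mathcal V$, $\{z_i=1\}$ and $D_i$ depend on disjoint sets of coordinates. By Lemma \ref{lem:p}, $\Pr(\mathcal V)\ge1-k^4k^{-15}\ge\frac12$. Consequently,
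\begin{equation}\label{eq:Ylarge}
|\mathcal Y|\,2^{-|T|}\ge\Pr(\mathcal V)\cdot\tfrac12\cdot\Pr(D_i)\ge p_i/8.
\end{equation}

\medskip
\noindent\emph{Step 2: their preimages.} Suppose that $\y=F_T(\x)$ belongs to $\mathcal Y$. We claim that
\begin{equation}\label{eq:both}
\x\in\Bigl(\bigcup_{l\in T}E_l\Bigr)\cap\Bigl(\bigcup_{l\in N_2}D_l\Bigr).
\end{equation}

Assume that $\x$ is not in the first union. Then $\y\le\bar\x$ by (\ref{eq:caps}). Since $\y\in\mathcal V$, we get $\bar\x\in\mathcal V$, and (\ref{eq:caps}) now gives $y_l=\bar x_l$ for all $l\in N_2\setminus N_1$. Let $\z$ agree with $\bar\x$ on $N_2$ and with $\y$ on $T\setminus N_2$. For $l\in N_1$, we have $f_l(\z)=f_l(\bar\x)=y_l\le z_l$. For $l\notin N_1$, we have $z_l=y_l$. Thus $\Psi(\z)=\y$, contradicting $\y\in\mathcal Y$.

Assume instead that $\x$ is not in the second union. Then $\bar x_l\le y_l$ for all $l\in N_2$. For $l\in N_1$, the down-set $D_l$ depends only on these coordinates and does not contain $\bar\x$, so it does not contain $\y$. Hence $f_l(\y)\ge y_l$ for all $l\in N_1$. Thus $\Psi(\y)=\y$, again contradicting $\y\in\mathcal Y$. This proves (\ref{eq:both}).

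\medskip
\noindent\emph{Step 3: comparison.} The first union in (\ref{eq:both}) is an up-set and the second is a down-set. By Harris's inequality and (\ref{eq:ball}),
\[
\Pr\bigl(F_T(\x)\in\mathcal Y\bigr)\le(k^6p_*)(k^4p_*).
\]
Since $T$ is not $\frac12$-deficient, (\ref{eq:Ylarge}) shows that the left-hand side exceeds $p_i/16$. Therefore $p_i\le16k^{10}p_*^2\le k^{14}p_*^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $s\ge1$ be integers, and put $h=\min(s,\log k)$. Consider a controllable monotone BN with at most $s$ rules, whose in-degrees and out-degrees are at most $k$. If $n'$ of its nodes are not copy nodes, then its control-node set satisfies
\[
|U|\ge\frac{n'}{k^{6h+50}}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:onto}, the results of this section apply. For a tame node $l$, put $q_l=k^{14}p_l$. Lemma \ref{lem:p} gives $q_l\le\frac12$. By Proposition \ref{prop:square}, for every interior node $i$ there is a tame node $l\in N_3(i)$ with $q_l\ge\sqrt{q_i}$.

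Let $i_0\in W$ be a node that is not a copy node. As long as $i_t$ is interior, choose a tame node $i_{t+1}\in N_3(i_t)$ with $q_{i_{t+1}}\ge\sqrt{q_{i_t}}$. Suppose that $t\ge1$ such steps have been made. Then $i_0$ is tame and $q_{i_0}\ge2^{-k}$, so
\[
\tfrac12\ge q_{i_t}\ge2^{-k/2^t}.
\]
This gives $t\le\log k$. Moreover, the numbers $q_{i_0},\dots,q_{i_t}$ lie in $(0,1)$ and hence strictly increase. By Lemma \ref{lem:p}, the rules of $i_0,\dots,i_t$ have different maximal influences, so $t+1\le s$.

The process therefore stops after at most $h$ steps, and $i_0$ is within distance $3h$ of a node of $W$ that is not interior. By (\ref{eq:ball}) and (\ref{eq:noninterior}),
\[
n'\le m+k^{6h}\cdot12k^{46}m\le k^{6h+50}m.\qedhere
\]
\end{proof}

Copy nodes must be excluded, because a directed cycle of copy nodes is controllable from one node.

Call a node $j$ a \emph{pure activator} if every rule is non-decreasing in $x_j$, and a \emph{pure inhibitor} if every rule is non-increasing in $x_j$. In neural modeling, the requirement that every node be of one of these two kinds is known as Dale's principle.

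\begin{corollary}\label{cor:dale}
Theorem \ref{thm:lower} remains true if monotonicity is replaced by the assumption that every node is a pure activator or a pure inhibitor.
\end{corollary}

\begin{proof}
In all rules, substitute $1-x_j$ for $x_j$ whenever $j$ is a pure inhibitor. The new rules are monotone. The substitution preserves the relevant inputs, the influences and the surjectivity of $F_W$. The proof of Theorem \ref{thm:lower} uses controllability only through this surjectivity, and it uses $s$ only as a bound on the number of different maximal influences.
\end{proof}

Thus, for fixed $k\ge2$, a family of $k$-regular threshold BNs can be controlled by $o(n)$ nodes only if its large members contain nodes that both activate and inhibit. In the construction of \cite[Theorem 3.31]{FSAC}, every node does both.

\section{Best-Case Upper Bounds for Monotone Boolean Networks}\label{sec:upper}

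\subsection{Boolean Networks with One Rule}

We first record the simple bound $1/k$. The rule below is nested canalyzing, and the same fraction was obtained for that class in \cite{Sun}.

\begin{proposition}\label{prop:one}
For every $k\ge2$, we have $\rho(k,1)\le1/k$.
\end{proposition}

\begin{proof}
Arrange $\ell\ge2$ layers of $k$ nodes in a cycle. The $j$-th node of each layer applies the rule $z_1\wedge(z_2\vee\dots\vee z_k)$ to the previous layer, with the $j$-th node of that layer as $z_1$. Control the first layer and the $k$-th node of every other layer. If the $k$-th node of every layer has value $1$, then the uncontrolled nodes copy distinct nodes whose values are unrestricted. By Lemma \ref{lem:onto}, the BN is controllable. Its fraction of control nodes is $(k+\ell-1)/(k\ell)$, which tends to $1/k$.
\end{proof}

\subsection{A Code with a Monotone Local Decoder}\label{sec:code}

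In Proposition \ref{prop:one}, one variable per layer is sacrificed so that a certain pattern does not occur. We now avoid many patterns with very little redundancy. A forbidden pattern has a short description, so the space that it occupies can store other data. This idea comes from sequence replacement in constrained coding \cite{WI}, and passing spare capacity along a tree is familiar from succinct data structures \cite{DPT}. Here the decoder must also be monotone. We achieve this by sending each signal on two rails, one of which is a rare down-set and the other a rare up-set.

Fix integers $b\ge2$ and $H\ge1$, and take the complete $b$-ary tree of depth $H$. A vertex $v$ of depth $t$ carries a \emph{register} of $R_t=2L_t+3b$ bits, where
\[
L_0=1,\qquad L_{t+1}=R_t+2.
\]
Solving the recursion gives
\begin{equation}\label{eq:R}
R_t=2^t(6b+6)-3b-4\le9\cdot2^tb.
\end{equation}
A word $\z$ in this register is divided into a field $A(\z)$ of $L_t$ bits, a field $B(\z)$ of $L_t$ bits, and a field $C(\z)$ of $3b$ bits. If $v$ is not a leaf, we denote the bits of the last field by $C_{c,\tau}(\z)$, where $c$ is a child of $v$ and $\tau\in\{0,1,2\}$. Let $S_v$ be the set of positions of the first two fields of $v$.

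A \emph{message} $\y$ consists of an arbitrary word $\y^v$ for the register of each non-root vertex $v$. For the root we fix $\y^{\mathrm{root}}=(1,0,\dots,0)$.

\begin{definition}
Given a message, we classify the vertices from the leaves upwards. A vertex is \emph{active} if it has a child of type $1$ or $2$. Every active vertex has \emph{type} $0$. An inactive vertex $v$ has
\begin{itemize}
\item type $1$ if $A(\y^v)=\mathbf 0$;
\item type $2$ if $A(\y^v)\ne\mathbf 0$ and $B(\y^v)=\mathbf 1$;
\item type $0$ otherwise.
\end{itemize}
\end{definition}

The root always has type $0$. Below, $p$ denotes the parent of $v$.

\begin{definition}\label{def:code}
The \emph{codeword} $\x=(\x^v)_v$ of a message $\y$ is defined as follows.
\begin{enumerate}
\item If $v$ is active, then $A(\x^v)=\mathbf 0$ and $B(\x^v)=\mathbf 1$. The bit $C_{c,\tau}(\x^v)$ equals $1$ exactly when $c$ has type $\tau$.
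\item If $v$ is inactive of type $0$, then $\x^v=\y^v$.
\item If $v$ has type $1$, then $\x^v$ is obtained from $\y^v$ by replacing the field $A$ by $(1,B_1(\y^v),\y^p)$ and the bit $B_1$ by $0$.
\item If $v$ has type $2$, then $\x^v$ is obtained from $\y^v$ by replacing the field $B$ by $(0,0,\y^p)$.
\end{enumerate}
\end{definition}

The lengths in the last two cases are correct because $L_t=R_{t-1}+2$.

\begin{example}
Let $b=H=2$. The registers have $8$, $26$ and $62$ bits. Suppose that the $28$ message bits in the field $A$ of a leaf $v$ are all $0$. Then $v$ has type $1$, and its parent $p$ is active. The register of $p$ announces this fact instead of holding its own $26$ message bits. These bits move to positions $3,\dots,28$ of the field $A$ of $v$. Since $p$ has type $0$, it asks nothing of the root.
\end{example}

We now define the decoder. Put
\[
\on(v)=\AND(B(\x^v)),\qquad\off(v)=\OR(A(\x^v)),
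\]
and for every non-root vertex $v$ put
\[
\sigma_0(v)=\off(p)\vee C_{v,0}(\x^p),\qquad
\sigma_\tau(v)=\on(p)\wedge C_{v,\tau}(\x^p)\quad(\tau=1,2).
\]
For a position $j$ in the register of a non-root vertex $v$, let
\[
\alpha_j=\begin{cases}0&\text{if $j$ is in the field $A$},\\ A_2(\x^v)&\text{if $j$ is the position of $B_1$},\\ x^v_j&\text{otherwise,}\end{cases}
\qquad
\beta_j=\begin{cases}1&\text{if $j$ is in the field $B$},\\ x^v_j&\text{otherwise,}\end{cases}
\]
and define the monotone function
\begin{equation}\label{eq:g}
\begin{split}
g_{v,j}(\x)={}&\bigl(\sigma_0(v)\wedge\off(v)\wedge x^v_j\bigr)\vee\bigl(\sigma_1(v)\wedge\alpha_j\bigr)\vee\bigl(\sigma_2(v)\wedge\beta_j\bigr)\\
&\vee\bigvee_{c\text{ a child of }v}\Bigl[\bigl(\sigma_1(c)\wedge A_{j+2}(\x^c)\bigr)\vee\bigl(\sigma_2(c)\wedge B_{j+2}(\x^c)\bigr)\Bigr].
\end{split}
\end{equation}
It involves only the registers of $v$, its parent and its children.

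\begin{proposition}\label{prop:decode}
Let $\x$ be the codeword of a message $\y$. Then $\x$ takes both values $0$ and $1$ on every set $S_v$. Moreover, $g_{v,j}(\x)=y^v_j$ for every non-root vertex $v$ and every position $j$.
\end{proposition}

\begin{proof}
If $v$ is active, then $A(\x^v)=\mathbf 0$ and $B(\x^v)=\mathbf 1$. In each of the other three cases of Definition \ref{def:code}, $A(\x^v)$ contains a $1$ and $B(\x^v)$ contains a $0$. This proves the first claim. It also shows that $(\on(v),\off(v))$ equals $(1,0)$ if $v$ is active and $(0,1)$ otherwise.

Next, $\sigma_\tau(v)=1$ exactly when $v$ has type $\tau$. If $p$ is active, this is recorded in the field $C$ of $p$. If $p$ is inactive, then $v$ has type $0$, and indeed $\sigma_0(v)=1$ and $\sigma_1(v)=\sigma_2(v)=0$.

Suppose that $v$ is active. The first line of (\ref{eq:g}) vanishes. At least one child has type $1$ or $2$, and each such child contributes $y^v_j$ to the second line. The other children contribute $0$.

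Suppose that $v$ is inactive. The second line vanishes. The first line equals $x^v_j$, $\alpha_j$ or $\beta_j$ according to whether $v$ has type $0$, $1$ or $2$. By Definition \ref{def:code}, this value is $y^v_j$ in each case.
\end{proof}

\subsection{From the Code to a Regular Boolean Network}

To obtain exact degrees, we need to make prescribed inputs relevant without changing any value on a codeword.

\begin{lemma}\label{lem:pad}
Let $S$ and $S'$ be disjoint non-empty subsets of a set $I$ of variables, and let $g$ be a monotone function of the variables in $I$. Then
\begin{equation}\label{eq:pad}
f=\bigl(g\wedge\OR(S)\wedge\OR(S')\bigr)\vee\AND(S)\vee\AND(I\setminus S)
\end{equation}
is monotone, and every variable in $I$ is relevant to $f$. Moreover, $f(\x)=g(\x)$ whenever $\x$ takes both values on $S$ and both values on $S'$.
\end{lemma}

\begin{proof}
Monotonicity is clear. The last claim holds because $S'\subseteq I\setminus S$, so that both OR terms equal $1$ and both AND terms equal $0$. The function $f$ equals $1$ on the indicator vectors of $S$ and of $I\setminus S$. If a single $1$ in either vector is changed to $0$, then all three terms of (\ref{eq:pad}) vanish. Hence all variables are relevant.
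\end{proof}

\begin{theorem}\label{thm:upper}
Let $b\ge2$, $H\ge3$ and $k\ge18\cdot2^Hb^2$ be integers. There is a controllable $k$-regular monotone BN with at most $6H$ rules, whose number of nodes $n$ and control-node set $U$ satisfy
\[
n\ge b^H,\qquad |U|\le Hk^2,\qquad \frac{|U|}{n}\le\frac{Hb+2}{b^H}.
\]
\end{theorem}

\begin{proof}
Take $k$ copies of the tree of Section \ref{sec:code}, indexed by $a\in\mathbb Z/k\mathbb Z$. The nodes are the triples $(a,v,j)$, where $j$ is a position in the register of $v$. Counting only the leaves gives $n\ge b^HkR_H$. We first construct one function $f_{a,v,j}$ for each triple, and then decide which node it updates.

\medskip
\noindent\emph{Step 1: the inputs.} Let $d_v$ be the total size of the registers of $v$ and its neighbors in the tree. By (\ref{eq:R}),
\[
1\le d_v\le(b+2)R_H\le18\cdot2^Hb^2\le k.
\]
Let $I_{a,v,j}$ consist of the $d_v$ nodes of these registers in copy $a$, together with the nodes $(a+e,v,j)$ for $1\le e\le k-d_v$. Every set $I_{a,v,j}$ has $k$ elements. Since the neighbor relation is symmetric, every node $(a,v,j)$ lies in exactly $d_v+(k-d_v)=k$ of these sets.

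\medskip
\noindent\emph{Step 2: the functions.} For a non-root vertex $v$, let $f_{a,v,j}$ be the function (\ref{eq:pad}) with $I=I_{a,v,j}$, and with $g=g_{v,j}$, $S=S_v$ and $S'=S_p$ taken in copy $a$.

Up to a renaming of its inputs, this function depends only on the depth of $v$ and on the class of $j$ among the following six: the field $A$, the bit $B_1$, the rest of the field $B$, and the bits $C_{c,\tau}$ for each of the three values of $\tau$. At a leaf, all bits of the field $C$ form one class. Thus there are at most $6H$ different rules. If $v$ is the root, let $f_{a,v,j}$ be any one of these rules, applied to $I_{a,v,j}$.

Given a message for each copy, put its codeword into that copy. By Proposition \ref{prop:decode} and Lemma \ref{lem:pad}, the non-root functions then output these messages. So the non-root functions jointly form a surjective map, and so does any subfamily of them.

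\medskip
\noindent\emph{Step 3: the wiring.} Visit the vertices of the tree in depth-first preorder. Number the non-root functions $1,2,\dots$ in the order in which their vertices are visited, taking all $k$ copies of a vertex together. Number the nodes as follows. The nodes of the root come first, and whenever a vertex is visited, the nodes of all its children are appended, again in all copies.

Put $w=(Hb+2)kR_H$. Suppose that function number $t$ belongs to the vertex $v$. Once $v$ has been visited, all inputs of this function have been numbered. The nodes numbered by then belong to
\begin{itemize}
\item the non-root vertices visited before $v$, which have at most $t-1$ nodes in total;
\item the root and $v$;
\item the unvisited children of $v$ and of its ancestors, of which there are at most $Hb$.
\end{itemize}
Each vertex has at most $kR_H$ nodes. Therefore function number $t$ reads only nodes with numbers less than $t+w$.

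Since $b^H\ge Hb+2$, we have $n\ge w$. There are $n-kR_0\ge n-w$ non-root functions. For $1\le t\le n-w$, let function number $t$ be the rule of node $t+w$. Assign the remaining $w$ functions bijectively to the nodes $1,\dots,w$, and let $U$ consist of these nodes.

The resulting BN is monotone, and it is $k$-regular by Step 1 and Lemma \ref{lem:pad}. Every uncontrolled node reads only nodes with smaller numbers, and $F_{V\setminus U}$ is surjective by Step 2. By Lemma \ref{lem:onto}, the BN is controllable. Finally, $w/n\le(Hb+2)/b^H$, and (\ref{eq:R}) gives $w\le2Hb\cdot k\cdot9\cdot2^Hb\le Hk^2$.
\end{proof}

\section{The Best-Case Fraction of Control Nodes}\label{sec:main}

We can now prove (\ref{eq:main}). Recall that $\rho(k,s)$ is the infimum of $|U|/n$ over all controllable $k$-regular monotone BNs with at most $s$ rules, and that $\rho(k)=\inf_s\rho(k,s)$.

\begin{theorem}\label{thm:main}
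For all integers $k\ge2$ and $s\ge1$, with $h=\min(s,\log k)$,
\[
k^{-(6h+50)}\le\rho(k,s)\le k^{-h/40}.
\]
Moreover, as $k\to\infty$,
\[
2^{-(6+o(1))\log^2k}\le\rho(k)\le2^{-(1/8-o(1))\log^2k}.
\]
\end{theorem}

\begin{proof}
A $k$-regular BN with $k\ge2$ has no copy nodes, so both lower bounds follow from Theorem \ref{thm:lower}.

If $h\le40$, then Proposition \ref{prop:one} gives $\rho(k,s)\le1/k\le k^{-h/40}$. Suppose that $h>40$, so that $k>2^{40}$. Take $H=\lfloor h/6\rfloor$ and $b=\lfloor k^{1/3}\rfloor$. Then $H\ge3$, $6H\le s$ and $18\cdot2^Hb^2\le18k^{5/6}\le k$. Also $b\ge k^{3/10}$ and $Hb+2\le b^2$. By Theorem \ref{thm:upper},
\[
\rho(k,s)\le b^{-(H-2)}\le k^{-\frac3{10}\left(\frac h6-3\right)}\le k^{-h/40}.
\]

For the last bound, let $k$ be large and take
\begin{equation}\label{eq:params}
b=\lfloor k^{1/4}\rfloor,\qquad H=\lfloor\tfrac12\log k\rfloor-5.
\end{equation}
Then $18\cdot2^Hb^2\le k$ and $b^H=2^{(1/8-o(1))\log^2k}$, so Theorem \ref{thm:upper} gives the claim.
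\end{proof}

If the degree is allowed to grow with $n$, the same bounds locate the degree at which control by very few nodes becomes possible.

\begin{corollary}\label{cor:degree}
A controllable $n$-node monotone BN without copy nodes, whose in-degrees and out-degrees are $2^{o(\sqrt{\log n})}$, has at least $n^{1-o(1)}$ control nodes. On the other hand, for infinitely many $n$ there is a regular monotone BN without copy nodes, of degree $2^{O(\sqrt{\log n})}$, that is controllable with $2^{O(\sqrt{\log n})}=n^{o(1)}$ control nodes.
\end{corollary}

\begin{proof}
In the first case, $k^{6\log k+50}=n^{o(1)}$, and Theorem \ref{thm:lower} applies. For the second claim, use Theorem \ref{thm:upper} with the parameters (\ref{eq:params}). Then $\log n=\Omega(\log^2k)$ and $|U|\le k^2\log k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the best-case fraction of control nodes of $k$-regular monotone BNs up to constant factors in the exponent. It is inverse polynomial in $k$ for any fixed number of rules. The exponent is proportional to the number of rules until this number reaches the order of $\log k$, where the fraction is $2^{-\Theta(\log^2k)}$. Both bounds reflect the same mechanism. A monotone BN can repair a rare exception by means of a signal that lies in both a rare up-set and a rare down-set, and this signal creates exceptions that are much less rare.

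Several questions remain open. Firstly, we do not know whether $\log(1/\rho(k))/\log^2k$ converges. Our bounds place its limit points between $1/8$ and $6$. Secondly, the lower bound covers all threshold BNs with non-negative coefficients, but the construction uses general monotone rules. We do not know whether such threshold BNs can achieve a superpolynomially small fraction. Thirdly, we have not determined the exponent for a single rule. In particular, our results do not decide whether the best-case fraction for $k$-regular majority BNs tends to zero as $k$ grows.

\end{document}
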